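\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{A Sharp Weak-Instrument Threshold for Distance Covariance\\
with a Gaussian-Tailed Regressor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
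\noindent
This paper determines how much precision a given distance covariance between a regressor and an instrument guarantees. The model is linear, with one slope in a bounded interval. The regressor has a continuous positive density with Gaussian tails, and the instrument lies in $[0,1]$. The disturbance is independent of the instrument and obeys a sufficiently loose bound on an absolute moment of any fixed positive order. Suppose the squared distance covariance is at least $\delta$. For small $\delta$, the minimax expected length of an honest confidence set is of order $\min\{1,\delta^{-1/2}n^{-\delta/(2\lambda)}\}$, up to a factor arbitrarily close to one in the exponent of $n$. The constant $\lambda$ is explicit and equals $\pi^{3/2}/48$ for a standard normal regressor. A sharp threshold follows at $\delta=\lambda\log\log n/\log n$. Below it, no procedure is asymptotically better in the worst case than ignoring the data. Above it, a level set of a distance covariance criterion has vanishing length. Relevance, by contrast, is detectable once $n\delta\to\infty$. Sub-Gaussian disturbances leave the exponent unchanged and lower the threshold only to order $1/\log n$.

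\medskip
\noindent\textit{Keywords:} distance covariance, weak instrument, honest confidence set, minimax bound, Bohr--Favard inequality

\noindent\textit{JEL classification: C12, C14, C26}
\end{abstract}

\section{Introduction}

In conventional instrumental variable (IV) analysis, an instrument becomes useful at about the point where its relevance becomes detectable. Both occur when its squared correlation with the regressor is large relative to $1/n$. Tsyawo and Soale (2021) propose to replace correlation by arbitrary stochastic dependence. Their Minimum Dependence (MDep) estimator minimises the distance covariance (dCov) between a residual and the instrument. With a single regressor $X$ and an instrument $Z$, their relevance condition is that the squared dCov $\V^2(X,Z)$ be positive. They state root-$n$ asymptotic normality at a fixed distribution with a non-singular Hessian, and they emphasise that relevance is testable.\footnote{References are to the revised version, which contains both an independence and a median exogeneity condition. Only independence is considered here.} This leaves open how large $\V^2(X,Z)$ must be before it guarantees anything at a given sample size.

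This paper answers that question for a scalar linear model with $Z\in[0,1]$, a bounded slope, and a regressor whose continuous positive density $f$ satisfies $\log f(x)\sim-x^2/(2\sigma^2)$. The disturbance is subject to one loose moment bound, which may be of fractional order. The answer depends on $f$ through
\begin{equation}\label{eq:lambda}
\lambda_f:=\frac{\pi^2\sigma^2}{24}\int f(x)^2\,dx .
\end{equation}
There are three findings. (1) Instrument strength enters the \emph{exponent} of the rate. If $\V^2(X,Z)\geq\delta$ with $\delta$ small, the best guaranteed length of a confidence set decays like $\delta^{-1/2}n^{-\delta/(2\lambda_f)}$, up to an arbitrarily small relative error in the exponent of $n$. A level set of a dCov criterion attains this rate without knowledge of $\delta$ or $f$. (2) The weak-instrument threshold is $\lambda_f\log\log n/\log n$, and it is sharp. On one side the data are asymptotically useless in the worst case, and on the other the length tends to zero. (3) Light-tailed disturbances help little. A sub-Gaussian bound removes the factor $\delta^{-1/2}$ and leaves the exponent intact.

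Hence no refinement of the MDep, and no other method, can turn a small lower bound on the dCov into uniform root-$n$ inference. Over the whole range between $1/n$ and the threshold, a relevance test succeeds with probability tending to one although the slope may be impossible to locate. These are worst-case statements. The least favourable first stages oscillate rapidly, and a particular design can be much more informative.

Section~\ref{sec:lit} reviews related work, and Section~\ref{sec:prob} sets up the problem. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

\paragraph*{Notation:} Write $\iota=\sqrt{-1}$ and $\widehat g(s)=\int e^{\iota sx}g(x)\,dx$. An independent copy of $\xi$ is $\xi^\dagger$, and $\E_n$ is the sample mean. The Lebesgue measure, or length, of a set $S$ is $|S|$. The norms of $L^p(\R)$ and of complex $L^2[0,1]$ are $\|\cdot\|_p$ and $\|\cdot\|$, respectively. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $f$, the moment bound, the confidence level and any tolerances already fixed, but never on $n$, $\delta$ or the particular model.

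\section{Related Literature}\label{sec:lit}

Estimation from independence restrictions goes back to Manski (1983). The work closest to Tsyawo and Soale (2021) is Saengkyongam, Henckel, Pfister and Peters (2022). They minimise a kernel measure of dependence, prove consistency under an identification assumption, and suggest confidence sets obtained by inverting independence tests. Their Proposition 2.2 shows that dependence between $X$ and $Z$ does not imply point identification. The confidence sets below are of the kind they suggest. The contribution here is a uniform bound on their length and a matching lower bound. Loh (2019) studies identification with discrete independent instruments. Cherodian and Tchuente (2026) define distributional relevance through an $L^2$ distance between conditional distribution functions. For their linear IV asymptotics they assume in addition that a generated instrument is strong.

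The $1/n$ scale for squared correlations is that of Staiger and Stock (1997), and Dufour (1997) shows that valid confidence sets must be large near non-identification. Antoine and Lavergne (2023, 2026) develop identification-robust inference for non-parametric first stages under conditional mean restrictions. Rates of the form $n^{-1/(2k)}$ are familiar from models with singular information; see Rotnitzky, Cox, Bottai and Robins (2000). There the order $k$ is a fixed feature of the model. The present problem is to determine the effective order from the dCov alone, with bounds that remain accurate as that order diverges. No such analysis appears to be available.

Several tools are borrowed. The lower bound uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Wu and Yang (2020). Diakonikolas, Kane and Zarifis (2020) use binary labels orthogonal to low-degree polynomials of a Gaussian variable for computational lower bounds. The upper bound uses extrapolation of entire functions (cf.\ Batenkov, Demanet and Mhaskar, 2019) and the extremal role of the triangular wave in inequalities of Bohr--Favard type (Akhiezer, 1956; Korneichuk, 1991). The problem is also related to recovering a measure from some of its projections (Logan, 1975). The recent preprint \emph{Sharp stability for restricted Cram\'er--Wold projections} (2026) constructs compactly supported laws that are of order $1/m$ apart, while their projections outside a neighbourhood of one direction agree to order $2^{-m}$. The same kind of instability is at work below. Here the set of directions is an arbitrary level set, one coordinate may be heavy-tailed, and the exact constant is required.

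\section{The Inference Problem}\label{sec:prob}

\subsection{Motivating examples}

Consider $Y=X\theta_o+U$, and write $U(\theta):=Y-X\theta$.

\begin{example}[Mean shift]
Let $X=\gamma Z+V$, where $Z$ is a fair coin independent of the standard normal variables $(U,V)$. For small $\gamma$, $\V^2(X,Z)$ is of order $\gamma^2$. The usual IV standard error is therefore of order $(n\V^2(X,Z))^{-1/2}$.
\end{example}

\begin{example}[A binary digit of the regressor]\label{ex:digit}
Let $X$ and $Y$ be independent standard normal variables, so that $\theta_o=0$, and let $Z=\ind{\sin(\omega X)>0}$. As $\omega\to\infty$, $\V^2(X,Z)\sim\pi^{3/2}/(24\omega^2)$. For $|\theta|\leq1$, the law of $X$ given $U(\theta)$ is normal with variance at least $1/2$. Hence $\Prob(Z=1\mid U(\theta))=1/2+\mathcal{O}(e^{-\omega^2/4})$. The dependence of $Z$ on the regressor is polynomially small, but its dependence on each candidate residual is exponentially small.
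\end{example}

\begin{example}[Two admissible slopes]\label{ex:two}
Given a fair coin $Z$, let $(A_1,A_2)$ be standard bivariate normal with correlation $Z/2$. Put $X=A_1-A_2$ and $Y=A_1$. Then $X$ depends on $Z$, whereas $U(0)$ and $U(1)$ are each independent of $Z$.
\end{example}

Example~\ref{ex:digit} is the prototype of the lower bound. Example~\ref{ex:two} illustrates the observation of Saengkyongam et al.\ (2022). It shows that Theorem 1 of Tsyawo and Soale (2021) needs a further condition; nothing below relies on that theorem. It also explains why precision is measured by length rather than diameter: a set made up of a few short intervals should count as informative.

\subsection{The dCov measure}

For $Z\in[0,1]$, define the random function $B(z):=\ind{Z\leq z}-\Prob(Z\leq z)$ on $[0,1]$. It satisfies $\E[B]=0$ and $|B(z)|\leq1$.

\begin{definition}
For a real random variable $\Upsilon$ and $\varsigma\in\{0,1\}$, let
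\begin{equation}\label{eq:dcov}
\V_\varsigma^2(\Upsilon,Z):=\frac2\pi\int_\R\frac{\|\E[e^{\iota t\Upsilon}B]\|^2}{t^2+\varsigma}\,dt ,
\end{equation}
where $\E|\Upsilon|<\infty$ if $\varsigma=0$. The same expression under the empirical distribution is $\V^2_{\varsigma,n}$.
\end{definition}

By Plancherel's theorem, $\V:=\V_0$ is the dCov of Sz\'ekely, Rizzo and Bakirov (2007), and
\begin{equation}\label{eq:cdf}
\V^2(\Upsilon,Z)=4\int_\R\big\|\E[\ind{\Upsilon\leq y}B]\big\|^2dy .
\end{equation}
The weight in \eqref{eq:dcov} corresponds to the distance $d_\varsigma(y):=\pi^{-1}\int(1-\cos ty)(t^2+\varsigma)^{-1}dt$, so that $d_0(y)=|y|$ and $d_1(y)=1-e^{-|y|}$. Thus $\V^2_{0,n}(U(\theta),Z)$ is the plug-in form of the MDep objective. The version with $\varsigma=1$ uses a bounded distance and needs no moments. Note that $\V_1\leq\V_0$.

\subsection{Model specification}

A \emph{model} is a pair $(P,\theta_o)$, where $P$ is a law of $(Y,X,Z)$, $\theta_o\in\Theta:=[-1,1]$ and $U:=Y-X\theta_o$. The data are $n$ independent draws from $P$. Any intercept is absorbed into $U$. Fix $\alpha\in(0,1)$. A confidence set $C_n\subset\Theta$ is jointly measurable and may be randomised. It is \emph{honest} over a class $\mathcal M$ if $\Prob(\theta_o\in C_n)\geq1-\alpha$ in every model of $\mathcal M$. The \emph{minimax length} over $\mathcal M$ is
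\[
\inf_{C_n\text{ honest}}\ \sup_{(P,\theta_o)\in\mathcal M}\E|C_n| .
\]
Reporting $\Theta$ with probability $1-\alpha$, and the empty set otherwise, gives expected length $2(1-\alpha)$ without using the data.

\subsection{Confidence sets}

The procedures studied are the level sets
\begin{equation}\label{eq:sets}
\begin{split}
C_{1,n}&:=\big\{\theta\in\Theta:\ n\V_{1,n}^2(U(\theta),Z)\leq8/\alpha\big\},\\
C_{0,n}&:=\big\{\theta\in\Theta:\ n\V_{0,n}^2(U(\theta),Z)\leq16\mu/\alpha\big\},
\end{split}
\end{equation}
where $\mu$ is a known bound on $\E|U|$. The first set has no tuning parameter and has coverage at least $1-\alpha$ whenever $U\indep Z$. The critical values are conservative, which does not affect the rates.

\section{Minimax Theory}\label{sec:theory}

\subsection{Regularity conditions}

\begin{assumption}[Regressor]\label{a:X}
$X$ has a fixed continuous positive density $f$, and $x^{-2}\log f(x)\to-1/(2\sigma^2)$ as $|x|\to\infty$, for some $\sigma\in(0,\infty)$.
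\end{assumption}

This covers normal regressors, finite normal mixtures, and a bounded variable plus independent normal noise. For the standard normal density, $\lambda_f=\pi^{3/2}/48\approx0.116$.

\begin{assumption}[Exogeneity]\label{a:exog}
$Z\in[0,1]$ and $U\indep Z$.
\end{assumption}

\begin{assumption}[Disturbance]\label{a:U}
$\E|U|^q\leq M$, for fixed $q>0$ and $M>\E|X|^q$.
\end{assumption}

Taking $q<1$ admits Cauchy disturbances. The condition on $M$ prevents the moment bound from ruling out part of $\Theta$ by itself in the least favourable model. It is not used in the upper bound.

\begin{assumption}[Strength]\label{a:rel}
$\V^2(X,Z)\geq\delta$.
\end{assumption}

Let $\mathcal M(\delta)$ be the class of models that satisfy Assumptions~\ref{a:X}--\ref{a:rel}, and let $L_n(\delta)$ be its minimax length.

\subsection{Lower and upper bounds}

The first theorem limits what any procedure can achieve, even when $f$ is known.

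\begin{theorem}\label{th:lower}
Under Assumptions~\ref{a:X}--\ref{a:rel}, for every $\eta\in(0,1-\alpha)$ there are $c,\delta_0>0$ such that, for all $0<\delta\leq\delta_0$ and $n\geq1$,
\[
L_n(\delta)\geq(1-\alpha-\eta)\min\Big\{2,\ c\,\delta^{-1/2}n^{-(1+\eta)\delta/(2\lambda_f)}\Big\}.
\]
The bound also holds for the subclass in which $Z$ is a fair coin, $\E|U|<\infty$ and $\cov(X,Z)\neq0$.
\end{theorem}

Every model in that subclass is point identified, so the bound is not a consequence of Example~\ref{ex:two}. It also applies to point estimation. An estimator that is within $r$ of $\theta_o$ with probability $1-\alpha$ throughout the class yields an honest interval, and so $2r$ obeys the same bound. The next theorem shows that dCov level sets attain it.

\begin{theorem}\label{th:upper}
Under Assumptions~\ref{a:X}--\ref{a:rel}, $C_{1,n}$ is honest. For every $\eta\in(0,1)$ there are $C,\delta_0>0$ such that, for all $0<\delta\leq\delta_0$ and $n\geq1$,
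\[
\sup_{\mathcal M(\delta)}\E|C_{1,n}|\leq C\,\delta^{-1/2}n^{-(1-\eta)\delta/(2\lambda_f)} .
\]
If $q\geq1$, the same statements hold for $C_{0,n}$ with $\mu=M^{1/q}$.
\end{theorem}

\begin{remark}
The constant $\lambda_f$ can be read as follows. An instrument that leaves the first $k$ moments of $X$ unchanged has little effect on its characteristic function at frequencies below $\omega=\sqrt{2k}/\sigma$. Among such instruments, a square wave in $X$ is asymptotically the strongest, with $\V^2\approx\pi^2\|f\|_2^2/(12\omega^2)=\lambda_f/k$. Strength $\delta$ therefore guarantees information only at order $k\approx\lambda_f/\delta$. Lemmata~\ref{l:first}, \ref{l:favard} and~\ref{l:extra} make these statements precise.
\end{remark}

\subsection{The weak-instrument threshold}

Both bounds hold for all $n$, so $\delta$ may drift to zero with the sample size.

\begin{theorem}\label{th:thresh}
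Under Assumptions~\ref{a:X}--\ref{a:rel}, let $\delta_n=\lambda\log\log n/\log n$ for a fixed $\lambda>0$. As $n\to\infty$:
\begin{enumerate}
\item[(a)] if $\lambda<\lambda_f$, then $L_n(\delta_n)\to2(1-\alpha)$;
\item[(b)] if $\lambda>\lambda_f$, then $L_n(\delta_n)=(\log n)^{-(\lambda/\lambda_f-1)/2+o(1)}\to0$.
\end{enumerate}
\end{theorem}

Thus the sample size at which strength $\delta$ starts to guarantee information is $(1/\delta)^{(\lambda_f+o(1))/\delta}$ as $\delta\to0$. For a mean shift, it is of order $1/\delta$.

\subsection{Other disturbances and regressors}

The factor $\log\log n$ is the cost of allowing heavy-tailed disturbances. The exponent does not depend on that allowance.

\begin{theorem}\label{th:sg}
Maintain Assumptions~\ref{a:X}, \ref{a:exog} and~\ref{a:rel}, and replace Assumption~\ref{a:U} by $\E\exp(U^2/M)\leq2$ for a fixed $M>0$. Let $L_n^{\mathrm{sg}}(\delta)$ be the minimax length. For every $\eta\in(0,1)$ there are $c,C,\delta_0>0$ such that, for all $0<\delta\leq\delta_0$ and $n\geq1$,
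\[
c\,n^{-(1+\eta)\delta/(2\lambda_f)}\leq L_n^{\mathrm{sg}}(\delta)\leq C\,n^{-(1-\eta)\delta/(2\lambda_f)} .
\]
The upper bound is attained by $C_{0,n}$ with $\mu=\sqrt M$. In particular, for $\delta_n\to0$, $L_n^{\mathrm{sg}}(\delta_n)\to0$ if and only if $\delta_n\log n\to\infty$.
\end{theorem}

When $X$ is normal, the lower bound uses only models in which $(X,U)$ is bivariate normal. A logarithmic barrier also arises without Gaussian tails, although no matching upper bound is claimed in that case.

\begin{proposition}\label{p:any}
Maintain Assumptions~\ref{a:exog}--\ref{a:rel}. In place of Assumption~\ref{a:X}, suppose only that $\E|X|<\infty$ and that the fixed density $f$ is bounded away from zero on some interval. Then there is $c>0$ such that $L_n\big(c(\log\log n/\log n)^2\big)\to2(1-\alpha)$.
\end{proposition}

\subsection{Testing the relevance condition}

Detecting relevance requires far less strength than using it.

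\begin{proposition}\label{p:test}
Suppose Assumption~\ref{a:X} holds and $Z\in[0,1]$. The test that rejects $X\indep Z$ when $n\V_{0,n}^2(X,Z)>16\,\E|X|/\alpha$ has level $\alpha$. Its power tends to one uniformly over $\mathcal M(\delta_n)$ whenever $n\delta_n\to\infty$.
\end{proposition}

In the regime of Theorem~\ref{th:thresh}(a), this statistic grows almost linearly in $n$. Rejection of independence is therefore much weaker evidence of instrument strength than a large first-stage $F$ statistic.

\section{Conclusion}\label{sec:conc}

For a scalar linear model with a Gaussian-tailed regressor and a bounded independent instrument, a small squared dCov $\delta$ guarantees a rate exponent of about $\delta/(2\lambda_f)$, and no more. Under a loose moment bound on the disturbance, information is guaranteed only above $\lambda_f\log\log n/\log n$. Level sets of dCov criteria attain both limits, so the limitation lies in the relevance condition and cannot be removed by a better criterion. Reporting such a set shows how informative a given design is, which a relevance test does not. Sharp constants for several regressors and for other tail behaviour remain open.

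\appendix
\begin{center}\LARGE\bf Appendix\end{center}

\section{Proof of Theorem~\ref{th:lower}}

The first lemma turns a first stage into a family of models, one for each slope. For a bounded function $\phi$ with $\E\phi(X)=0$, write $F_\phi(x):=\E[\phi(X)\ind{X\leq x}]$.

\begin{lemma}\label{l:reduce}
Let $X\indep Y$, $\E|X|<\infty$, $\E\phi(X)=0$ and $|\phi|\leq1-\beta$ for some $\beta\in(0,1)$. Put $g_\theta:=\E[\phi(X)\mid U(\theta)]$ and $e(\theta):=(\E g_\theta^2)^{1/2}$. Let $P_\theta$ retain the law of $(X,Y)$ and generate $Z\in\{0,1\}$ by
\[
P_\theta(Z=1\mid X,Y)=\frac{1+\phi_\theta}2,\qquad \phi_\theta:=\frac{\phi(X)-g_\theta}{1+|g_\theta|}.
\]
Then $|\phi_\theta|\leq1-\beta/2$. Under $P_\theta$, $Z$ is a fair coin independent of $U(\theta)$, and
\[
\V(X,Z)\geq\|F_\phi\|_2-2e(\theta)\sqrt{\E|X|}.
\]
The total variation distance between $P_\theta^n$ and $P_0^n$ is at most $e(\theta)\sqrt{2n/\beta}$.
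\end{lemma}

\begin{proof}
Since $|g_\theta|\leq1$, one has $|\phi_\theta|\leq1-\beta/(1+|g_\theta|)\leq1-\beta/2$. Independence follows from $\E[\phi_\theta\mid U(\theta)]=0$. Moreover, $\phi_0=\phi(X)$ and $|\phi_\theta-\phi_0|\leq2|g_\theta|$.

By \eqref{eq:cdf}, $\V(X,Z)$ is the $L^2$ norm of $x\mapsto\cov(\phi_\theta,\ind{X\leq x})$. This function differs from $F_\phi(x)$ by at most $2e(\theta)\var(\ind{X\leq x})^{1/2}$, and $\int\var(\ind{X\leq x})\,dx\leq\E|X|$. Finally,
\[
\mathrm{KL}(P_\theta\|P_0)\leq\chi^2(P_\theta\|P_0)=\E\frac{(\phi_\theta-\phi_0)^2}{1-\phi_0^2}\leq\frac{4e(\theta)^2}\beta ,
\]
and Pinsker's inequality gives the last claim.
\end{proof}

The next lemma modifies Example~\ref{ex:digit} so that moments match exactly. It uses three standard properties of the orthonormal Hermite functions $h_j$ (Thangavelu, 1993, Chapter 1). They are uniformly bounded, $|\widehat h_j|=\sqrt{2\pi}|h_j|$, and Mehler's formula gives
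\begin{equation}\label{eq:mehler}
\sum_{j\geq0}e^{-2jv}h_j(y)^2=\big(\pi(1-e^{-4v})\big)^{-1/2}e^{-y^2\tanh v},\qquad v>0 .
\end{equation}

\begin{lemma}\label{l:first}
Suppose Assumption~\ref{a:X} holds, and let $\eta\in(0,1)$. There is $\beta>0$ such that, for all large $k$, some $\phi$ satisfies $|\phi|\leq1-\beta$,
\[
\E[\phi(X)X^j]=0\quad(0\leq j<k),\qquad\text{and}\qquad\|F_\phi\|_2^2\geq(1-\eta)\lambda_f/k .
\]
\end{lemma}

\begin{proof}
Fix $\beta\in(0,1/3)$. Put $\sigma_1=(1-\beta)\sigma$ and $w(x)=e^{-x^2/(2\sigma_1^2)}$, so that $f\geq c_0w$ for some $c_0>0$. Choose a continuous compactly supported $\chi$ with values in $[0,1]$ and $\|\chi f\|_2\geq(1-\beta)\|f\|_2$. Convolving $\chi f/w$ with a narrow Fej\'er kernel gives a function $r\geq0$ within $\beta c_0$ of it uniformly. It has the form $r(x)=\int_{-\Omega}^\Omega e^{\iota sx}\rho(s)\,ds$ with $\rho$ bounded, and
\[
0\leq rw\leq(1+\beta)f,\qquad\|rw\|_2\geq(1-2\beta)\|f\|_2 .
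\]
None of these objects depends on $k$.

Let $\omega=\Omega+(1+\beta)\sqrt{2k}/\sigma_1$ and $S(x)=\sgn\sin(\omega x)$. The functions $H_j(x)=\sigma_1^{-1/2}h_j(x/\sigma_1)$, $j<k$, are orthonormal and span the products of $w$ with polynomials of degree less than $k$. Define
\[
\Pi:=\sum_{j<k}H_j\int rSH_j,\qquad\phi:=(1-3\beta)\,\frac wf\,(rS-\Pi).
\]
The moment conditions hold by construction.

To bound $\Pi$, note that the Fourier series of $S$ converges boundedly, involves only odd multiples of $\omega$, and has coefficients of modulus at most one. Hence
\[
\Big|\int rSH_j\Big|\leq C\sum_{m\text{ odd}}\ \sup_{|s|\leq\Omega}\big|h_j\big(\sigma_1(m\omega+s)\big)\big| .
\]
The arguments on the right have modulus at least $|m|(1+\beta)\sqrt{2k}$. Choose $v>0$ with $(1+\beta)\tanh v\geq v$. By \eqref{eq:mehler}, the $m$th term is at most $C\exp\{kv-(1+\beta)kvm^2\}\leq Ce^{-\beta vkm^2}$. Therefore $\|\Pi\|_\infty\leq Cke^{-\beta vk}$, and $|\phi|\leq(1-3\beta)(1+\beta+o(1))\leq1-\beta$ for large $k$.

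Let $T$ be the periodic mean-zero primitive of $\sgn\sin$. It is a triangular wave with mean square $\pi^2/12$, and it has a bounded primitive. Two integrations by parts give
\[
\omega F_\phi(x)=(1-3\beta)\,r(x)w(x)T(\omega x)+o(1)
\]
uniformly in $x$. Integrate the square over a compact interval, let $k\to\infty$, and then enlarge the interval. This yields $\liminf\omega^2\|F_\phi\|_2^2\geq(1-3\beta)^2\pi^2\|rw\|_2^2/12$, and so
\[
\liminf_{k\to\infty}k\|F_\phi\|_2^2\geq\Big(\frac{(1-3\beta)(1-2\beta)(1-\beta)}{1+\beta}\Big)^2\lambda_f .
\]
The right side exceeds $(1-\eta)\lambda_f$ when $\beta$ is small.
\end{proof}

The last ingredient is an outcome distribution that hides such a first stage.

\begin{lemma}\label{l:Y}
Suppose $\E|X|^q<M$. There are $a>0$ and an integrable $Y\indep X$ such that $\E|U(\theta)|^q\leq M$ on $\Theta$ and the following holds. If $\phi$ is bounded and $\E[\phi(X)X^j]=0$ for $0\leq j<k$, then
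\begin{equation}\label{eq:e}
e(\theta)\leq\frac{(a|\theta|)^k}{k!}\cdot\frac{\E\big[|\phi(X)||X|^ke^{a|X|}\big]}{\E e^{-a|X|}},\qquad\theta\in\Theta .
\end{equation}
\end{lemma}

\begin{proof}
Let $w$ be the density proportional to $(1+|y|)^{-m}$, where $m=q+3$. Let $h$ be a Schwartz probability density with compactly supported Fourier transform. Choose a Schwartz function $\chi$ with $\chi*h=h$, and put $p=h*w$. Because $(1+|x|)^{-m}\leq w(y-x)/w(y)\leq(1+|x|)^m$, there are positive constants with $c_1w\leq p\leq c_2w$ and $|\chi'|*w\leq c_3w$. From $p^{(j)}=\chi'*p^{(j-1)}$ it follows that $|p^{(j)}|\leq c_2c_3^jw$. Hence $|p^{(j)}|\leq a^jp$ for some $a$ and all $j\geq1$.

Rescaling $p$ changes only $a$. Give $Y$ the density $p$, at a scale so small that $\E(|Y|+|X|)^q\leq M$. On $\{U(\theta)=y\}$,
\[
g_\theta=\frac{\E[\phi(X)p(y+X\theta)]}{\E[p(y+X\theta)]}.
\]
The bound on $p'$ gives $e^{-a|x|}\leq p(y+x)/p(y)\leq e^{a|x|}$. Expand $p(y+X\theta)$ about $y$ in the numerator. Terms of order below $k$ have zero expectation, and the remainder is at most $p(y)e^{a|X|}(a|X\theta|)^k/k!$. The denominator is at least $p(y)\E e^{-a|X|}$.
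\end{proof}

\paragraph{Conclusion:} Choose $\eta_1>0$ with $(1+\eta)(1-3\eta_1)\geq1$, and put $k=\lfloor(1-2\eta_1)\lambda_f/\delta\rfloor$. For small $\delta$,
\begin{equation}\label{eq:k}
\frac1{2k}\leq\frac{(1+\eta)\delta}{2\lambda_f}.
\end{equation}
Take $\phi$ from Lemma~\ref{l:first} with tolerance $\eta_1$, and take $Y$ from Lemma~\ref{l:Y}. Assumption~\ref{a:X} gives $\E[|X|^ke^{a|X|}]\leq(C\sqrt k)^k$, so $e(\theta)\leq(C|\theta|/\sqrt k)^k$. By Lemma~\ref{l:reduce}, for small $\delta$ and every $\theta\in\Theta$, $\V^2(X,Z)>(1-2\eta_1)\lambda_f/k\geq\delta$ under $P_\theta$. Thus $(P_\theta,\theta)\in\mathcal M(\delta)$.

For a suitable $c$, the total variation distance between $P_\theta^n$ and $P_0^n$ is at most $2^{-k}$ when $|\theta|\leq r_n:=\min\{1,c\sqrt k\,n^{-1/(2k)}\}$. The identity of Pratt (1961), which is an application of Fubini's theorem, then gives for every honest $C_n$
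\begin{equation}\label{eq:pratt}
\E_{P_0}|C_n|=\int_\Theta P_0^n(\theta\in C_n)\,d\theta\geq2r_n(1-\alpha-2^{-k}).
\end{equation}
Together with \eqref{eq:k}, this proves the bound.

For the subclass, add $\varepsilon(\tanh X-\E[\tanh X\mid U(\theta)])$ to $\phi_\theta$. For small $\varepsilon$ the model stays in $\mathcal M(\delta)$, because the constraints on $|\phi_\theta|$ and $\V^2$ are slack, and $Z$ remains a fair coin. The covariance of $X$ and $Z$ changes by $\frac\varepsilon2\E[\cov(X,\tanh X\mid U(\theta))]$, and this expectation is positive. Hence $\cov(X,Z)=0$ for at most one $\varepsilon$. Each $P_\theta$ is therefore a total variation limit of laws in the subclass with slope $\theta$. Coverage probabilities and expected lengths pass to the limit. \qed

\section{Proof of Theorem~\ref{th:upper}}

The argument bounds the sampling error, locates the dependence at low frequencies, and then controls the level sets of the population criterion.

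\subsection{Sampling error}

\begin{lemma}\label{l:sample}
$\E\big(\V_{\varsigma,n}(\Upsilon,Z)-\V_\varsigma(\Upsilon,Z)\big)^2\leq8\,\E[d_\varsigma(\Upsilon-\Upsilon^\dagger)]/n$.
\end{lemma}

\begin{proof}
Fix $(t,z)$ and let $A=e^{\iota t\Upsilon}-\E e^{\iota t\Upsilon}$. The error of the sample covariance is $(\E_n-\E)[AB(z)]-\E_n[A]\E_n[B(z)]$. Each of the two terms has second moment at most $\E|A|^2/n$, and $\E|A|^2=\E[1-\cos t(\Upsilon-\Upsilon^\dagger)]$. Integrate over $(t,z)$ and apply the reverse triangle inequality.
\end{proof}

\subsection{A sharp inequality for the dCov}

\begin{lemma}\label{l:tent}
Let $F$ be Lipschitz on a compact interval $I$, with $-b_-\leq F'\leq b_+$ almost everywhere, where $b_\pm\geq0$ and $b_-+b_+=2b>0$. Suppose $|\int_JF|\leq A$ for all intervals $J\subset I$. Then
\[
\int_IF^2\leq\tfrac13bA|I|+2A\sup_I|F| .
\]
\end{lemma}

\begin{proof}
At most two components of $\{F\neq0\}$ contain an endpoint of $I$, and each contributes at most $A\sup_I|F|$. On any other component $J$, $F$ vanishes at both ends. Suppose that $F>0$ on $J$; the other case is symmetric.

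Put $\Lambda(y)=|\{x\in J:F(x)>y\}|$ and $Q(y)=\int_y^\infty\Lambda$. Since $F$ must rise to its maximum and return to zero, $\Lambda$ decreases at rate at least $1/b_++1/b_-\geq2/b$ until it vanishes. Hence $Q\leq b\Lambda^2/4$, and
\[
\int_JF^2=2\int_0^\infty Q\leq\sqrt b\int_0^\infty\sqrt Q\,\Lambda=\tfrac23\sqrt b\,Q(0)^{3/2}\leq\tfrac13b\,Q(0)|J| .
\]
Use $Q(0)\leq A$ and sum over the components.
\end{proof}

The next proof uses the classical kernel behind the second-order Bohr--Favard inequality (Krein, 1938; Akhiezer, 1956, Chapter V): there is a real $K\in L^1(\R)$ with
\begin{equation}\label{eq:K}
\widehat K(s)=s^{-2}\quad\text{for }|s|\geq1,\qquad\|K\|_1=\pi^2/8 .
\end{equation}
Define $\psi_t(s):=\E[e^{\iota(tU+sX)}B]\in L^2[0,1]$ and $D(\omega):=\int_{-\omega}^\omega\|\psi_0(s)\|^2s^{-2}ds$.

\begin{lemma}\label{l:favard}
Suppose Assumption~\ref{a:X} holds. For every $\eta>0$ there are $C$ and $\omega_0$ such that, for all $\omega\geq\omega_0$ and all instruments $Z\in[0,1]$,
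\[
\V^2(X,Z)\leq(1+\eta)\frac{\pi^2\|f\|_2^2}{12\,\omega^2}+C\,D(\omega).
\]
\end{lemma}

\begin{proof}
Fix $z$. Put $\nu(x)=2\E[B(z)\mid X=x]f(x)$ and $F(x)=\int_{-\infty}^x\nu$. Then $|\nu-mf|\leq f$, where $m=1-2\Prob(Z\leq z)\in[-1,1]$, and $|\widehat F(s)|=2|\psi_0(s)(z)|/|s|$. By \eqref{eq:cdf}, $\V^2(X,Z)$ is the integral of $\|F\|_2^2$ over $z$. Define
\[
\Gamma(x):=-\omega^{-2}\int K(y)\,\nu(x-y/\omega)\,dy .
\]
The derivative $\Gamma'$ has Fourier transform $(s/\omega)^2\widehat K(s/\omega)\widehat F(s)$. By \eqref{eq:K} and Plancherel's theorem, $\Gamma'\in L^2(\R)$, and $R:=F-\Gamma'$ satisfies
\begin{equation}\label{eq:R}
\|R\|_2^2\leq C\int_{-\omega}^\omega|\widehat F(s)|^2ds .
\end{equation}

Fix $T\geq1$, and partition $\R$ into intervals $I$ of length $h=T/\omega$. Define step functions $a$ and $b$ by
\[
a=\omega^2\sup_{J\subset I}\Big|\int_JF\Big|,\qquad b=\sup_If\qquad\text{on }I,
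\]
where $J$ ranges over intervals. On $I$, $-(1-m)b\leq F'\leq(1+m)b$. Averaging $F$ over subintervals of length $1/\omega$ shows that $\sup_I|F|\leq(a+2b)/\omega$. Apply Lemma~\ref{l:tent} on each $I$, sum, and use the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:ab}
\omega^2\|F\|_2^2\leq\Big(\frac13+\frac4T\Big)\|a\|_2\|b\|_2+\frac2T\|a\|_2^2 .
\end{equation}

Let $\Delta(x)$ be the oscillation of $f$ on $[x-h,x+h]$. By dominated convergence, $\|\Delta\|_2\to0$ as $\omega\to\infty$. One has $b\leq f+\Delta$, and the oscillation of $\nu$ on $[x-h,x+h]$ is at most $2f(x)+3\Delta(x)$. Since $F=\Gamma'+R$, for $x\in I$,
\[
a(x)\leq\int|K(y)|\,(2f+3\Delta)(x-y/\omega)\,dy+\omega^2\Big(h\int_IR^2\Big)^{1/2}.
\]
Minkowski's inequality and \eqref{eq:K} give
\[
\|a\|_2\leq\frac{\pi^2}4\|f\|_2+o(1)+T\omega\|R\|_2,\qquad\|b\|_2\leq\|f\|_2+o(1),
\]
where the $o(1)$ terms do not depend on $z$ or on the instrument. Substitute these bounds in \eqref{eq:ab}, and use $T\omega\|R\|_2\leq T^{-1}+T^3\omega^2\|R\|_2^2$. The result is
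\[
\omega^2\|F\|_2^2\leq\frac{\pi^2}{12}\|f\|_2^2+\frac CT+o(1)+CT^3\omega^2\|R\|_2^2 ,
\]
with $C$ independent of $T$. Choose $T$ large, then $\omega_0$ large. Apply \eqref{eq:R} and integrate over $z$.
\end{proof}

\subsection{Level sets of the criterion}

Fix $\bar\sigma>\sigma$ and $u\in(0,1)$, and put $\omega_N:=u\sqrt{2N}/\bar\sigma$. An elementary selection rule is used below. A bounded set of measure $\ell>0$ contains $N$ points whose consecutive gaps are at least $\ell/(2N)$. To find them, cut the set into $2N$ consecutive parts of equal measure and pick a point from every second part.

\begin{lemma}\label{l:extra}
Suppose Assumption~\ref{a:X} holds. There are $c,C,N_0$ such that the following hold for all real $t$, all $N\geq N_0$ and all $s\in[-\omega_N,\omega_N]$.
\begin{enumerate}
\item[(a)] If $\|\psi_t\|\leq\epsilon$ on a subset of $[-2,2]$ of measure at least $\ell>0$, then $\|\psi_t(s)\|\leq e^{-cN}+\epsilon\,(C\sqrt N/\ell)^N$.
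\item[(b)] $\|\psi_t(s)\|\leq e^{-cN}+\sum_{j<N}\|\psi_t^{(j)}(0)\|\,\omega_N^j/j!$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $f(x)\leq Ce^{-x^2/(2\bar\sigma^2)}$, $\psi_t$ is entire and $\|\psi_t(\zeta)\|\leq Ce^{\bar\sigma^2(\operatorname{Im}\zeta)^2/2}$. As in the Bargmann transform, a Gaussian factor makes this bound radial: $G(\zeta):=e^{\bar\sigma^2\zeta^2/4}\psi_t(\zeta)$ satisfies $\|G(\zeta)\|\leq Ce^{\bar\sigma^2|\zeta|^2/4}$.

Let $p$ be the polynomial of degree less than $N$ that interpolates $G$ at nodes $s_1,\dots,s_N\in[-2,2]$, counted with multiplicity. With $\rho=\sqrt{2N}/\bar\sigma$, Hermite's remainder formula is
\[
G(s)-p(s)=\frac1{2\pi\iota}\oint_{|\zeta|=\rho}\frac{G(\zeta)}{\zeta-s}\prod_{j=1}^N\frac{s-s_j}{\zeta-s_j}\,d\zeta .
\]
Write $v=|s|/\rho\leq u$. Then
\[
e^{-\bar\sigma^2s^2/4}\|G(s)-p(s)\|\leq\frac C{1-u}\Big(e^{(1-v^2)/2}\,\frac{v+2/\rho}{1-2/\rho}\Big)^N .
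\]
The function $ve^{(1-v^2)/2}$ increases strictly to one on $[0,1]$. The right side is therefore at most $e^{-cN}$ for large $N$. It remains to bound $p$.

\textbf{Part (a):} Choose the nodes in the given set, with gaps at least $h=\ell/(2N)$. Then $\|G(s_j)\|\leq e^{\bar\sigma^2}\epsilon$, and Lagrange's formula gives
\[
\|p(s)\|\leq e^{\bar\sigma^2}\epsilon\sum_{j=1}^N\frac{((\omega_N+2)/h)^{N-1}}{(j-1)!\,(N-j)!}
=e^{\bar\sigma^2}\epsilon\,\frac{(2(\omega_N+2)/h)^{N-1}}{(N-1)!}\leq\epsilon\Big(\frac{C\sqrt N}\ell\Big)^N .
\]

\textbf{Part (b):} Put all nodes at zero, so that $p$ is the Taylor polynomial of $G$. The Gaussian factor has non-negative Taylor coefficients. Hence $\|p(s)\|\leq e^{\bar\sigma^2s^2/4}\sum_{j<N}\|\psi_t^{(j)}(0)\||s|^j/j!$.
\end{proof}

A small criterion makes $\psi_t$ small for $t\neq0$, whereas strength is a property of $\psi_0$. Taking $t$ very close to zero would lose the sharp constant. The next proof avoids this by using two values of $t$.

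\begin{lemma}\label{l:level}
Suppose Assumptions~\ref{a:X}--\ref{a:U} hold, and let $\eta>0$. There are $C_*$ and $N_1$ such that, for every integer $N\geq N_1$, every model with $N\V^2(X,Z)\geq(1+\eta)\lambda_f$ and every $\epsilon>0$,
\[
\big|\{\theta\in\Theta:\V_1(U(\theta),Z)\leq\epsilon\}\big|\leq C_*\sqrt N\,\epsilon^{1/N}.
\]
\end{lemma}

\begin{proof}
After replacing $M$ by $M+1$, one may assume that $q\leq1$. Choose $u$ close to one, $\bar\sigma$ close to $\sigma$, and a small tolerance in Lemma~\ref{l:favard}. For large $N$, that lemma gives $N\V^2(X,Z)\leq(1+\eta/2)\lambda_f+CND(\omega_N)$. Consequently,
\begin{equation}\label{eq:Dlow}
ND(\omega_N)\geq c_1>0 .
\end{equation}
Let $E$ be the level set and $\ell=|E|\leq2$. Suppose, for a contradiction, that $\epsilon<(\ell/(C_*\sqrt N))^N$.

\textbf{Step 1 (extrapolation):} For $\theta\in E$, \eqref{eq:dcov} implies $\int_0^1\|\psi_t(t(\theta_o-\theta))\|^2dt\leq\pi\epsilon^2$. Given $\tau\in(0,1]$, Fubini's theorem supplies $t\in[\tau/2,\tau]$ with
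\[
\int_E\|\psi_t(t(\theta_o-\theta))\|^2d\theta\leq2\pi\epsilon^2\ell/\tau .
\]
By Markov's inequality, $\|\psi_t\|\leq4\epsilon/\sqrt\tau$ on a subset of $[-2,2]$ of measure at least $\tau\ell/4$. For $N_0\leq m\leq N$, Lemma~\ref{l:extra}(a) then gives
\begin{equation}\label{eq:two}
\begin{split}
\sup_{|s|\leq\omega_m}\|\psi_t(s)\|
&\leq e^{-cm}+\frac{4\epsilon}{\sqrt\tau}\Big(\frac{C_2\sqrt m}{\tau\ell}\Big)^m\\
&\leq e^{-cm}+4\tau^{-m-1/2}N^{-(N-m)/2}\Big(\frac{2C_2}{C_*}\Big)^N,
\end{split}
\end{equation}
where $s$ is real and $C_2\geq1$. Put $C_*=4C_2/\tau_0$, for a constant $\tau_0\in(0,1]$ chosen below.

\textbf{Step 2 (low frequencies):} Take $\tau=N^{-2/q}$ and $m=\lfloor qN/8\rfloor$. Then $\tau^{-m}\leq N^{N/4}$ and $N-m\geq7N/8$, so \eqref{eq:two} is exponentially small in $N$. Also, $\|\psi_0(s)-\psi_t(s)\|\leq\E|1-e^{\iota tU}|\leq2MN^{-2}$. Since $\E[B]=0$, one has $\|\psi_0(s)\|\leq|s|\,\E|X|$ as well. Therefore
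\begin{equation}\label{eq:low}
D(\omega_m)\leq C\int_\R\min\{1,N^{-4}s^{-2}\}\,ds=\mathcal{O}(N^{-2}).
\end{equation}

\textbf{Step 3 (remaining frequencies):} Keep $m$ from Step 2. Apply \eqref{eq:two} again, now with $\tau=\tau_0$ and with $N$ in place of $m$. This gives $t\leq\tau_0$ for which $\psi_t$ is exponentially small on $[-\omega_N,\omega_N]$. The function $\psi_0-\psi_t$ is the Fourier transform of $f(x)\E[(1-e^{\iota tU})B\mid X=x]$. By Plancherel's theorem,
\[
\int_\R\|\psi_0(s)-\psi_t(s)\|^2ds\leq2\pi\|f\|_\infty\E|1-e^{\iota tU}|^2\leq C\tau_0^q .
\]
As $\omega_m^2\geq cN$, it follows that $N\big(D(\omega_N)-D(\omega_m)\big)\leq C\tau_0^q+o(1)$. Here $C$ does not depend on $\tau_0$, and the $o(1)$ term is uniform over models and $\epsilon$.

Choose $\tau_0$ with $C\tau_0^q\leq c_1/2$. Steps 2 and 3 then contradict \eqref{eq:Dlow} for large $N$.
\end{proof}

\paragraph{Conclusion:} The population criterion vanishes at $\theta_o$. Lemma~\ref{l:sample} and Markov's inequality give the coverage of both sets in \eqref{eq:sets}, because $d_1\leq1$ and $\E|U-U^\dagger|\leq2\mu$.

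Write $v(\theta)=\V_\varsigma(U(\theta),Z)$, and let $v_n(\theta)$ be its sample version. If $\theta\in C_{\varsigma,n}$, then $v(\theta)\leq Cn^{-1/2}+|v_n(\theta)-v(\theta)|$. Lemma~\ref{l:sample} and Markov's inequality therefore give
\[
\Prob(\theta\in C_{\varsigma,n})\leq\min\{1,C^2/(nv(\theta)^2)\}
\]
uniformly on $\Theta$. Suppose $|\{v\leq\epsilon\}|\leq A\epsilon^\gamma$ for all $\epsilon>0$, where $0<\gamma\leq1$. Then
\begin{equation}\label{eq:length}
\E|C_{\varsigma,n}|\leq\int_0^1\big|\{v\leq C/\sqrt{ny}\}\big|\,dy\leq2A\,(C/\sqrt n)^\gamma .
\end{equation}
Since $\V_1\leq\V_0$, Lemma~\ref{l:level} applies to both criteria with $N=\lceil(1+\eta)\lambda_f/\delta\rceil$, $A=C_*\sqrt N$ and $\gamma=1/N$. For small $\delta$, $\sqrt N\leq C\delta^{-1/2}$ and $1/N\geq(1-\eta)\delta/\lambda_f$. \qed

\section{Proof of Theorem~\ref{th:thresh}}

At $\delta=\delta_n$,
\[
\delta^{-1/2}n^{-(1\pm\eta)\delta/(2\lambda_f)}=(\lambda\log\log n)^{-1/2}(\log n)^{\{1-(1\pm\eta)\lambda/\lambda_f\}/2}.
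\]
If $\lambda<\lambda_f$, this diverges for small $\eta$, and Theorem~\ref{th:lower} gives $\liminf L_n(\delta_n)\geq2(1-\alpha-\eta)$. Since $L_n\leq2(1-\alpha)$, part (a) follows. If $\lambda>\lambda_f$, combine Theorems~\ref{th:lower} and~\ref{th:upper} and let $\eta\downarrow0$. \qed

\section{Proof of Theorem~\ref{th:sg}}

\subsection*{Lower bound}

Keep $k$ and $\phi$ from the proof of Theorem~\ref{th:lower}, and take $Y\sim\mathcal N(0,M/8)$ independent of $X$. For small $|\theta|$,
\[
\E e^{U(\theta)^2/M}\leq\sqrt2\,\E e^{2\theta^2X^2/M}\leq2 .
\]
Put $\vartheta=\theta\sqrt{8/M}$ and $\bar X=X-\E X$, and let $\varphi$ be the standard normal density. Jensen's inequality gives $\E\varphi(y+\vartheta\bar X)\geq\varphi(y)e^{-\vartheta^2\var(X)/2}$. Using $\int\varphi(y+a)\varphi(y+b)\varphi(y)^{-1}dy=e^{ab}$, one obtains the standard moment expansion (cf.\ Wu and Yang, 2020)
\[
e(\theta)^2=\int\frac{\big(\E[\phi(X)\varphi(y+\vartheta\bar X)]\big)^2}{\E\varphi(y+\vartheta\bar X)}\,dy
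\leq e^{\vartheta^2\var(X)/2}\sum_{j\geq k}\frac{\vartheta^{2j}}{j!}\big(\E[\phi(X)\bar X^j]\big)^2 .
\]
By Assumption~\ref{a:X}, $(\E|\bar X|^j)^2\leq C^jj!$, which also justifies the expansion for small $|\theta|$. Thus $e(\theta)\leq(C|\theta|)^k\leq2^{-k}$ for $|\theta|\leq c$. By Lemma~\ref{l:reduce}, these models belong to the class when $\delta$ is small. Inequality \eqref{eq:pratt} holds with $r_n=c\,n^{-1/(2k)}$ for a smaller $c$, and \eqref{eq:k} completes the bound.

\subsection*{Upper bound}

Let $\beta=\eta/3$ and $N=\lceil(1+\beta)\lambda_f/\delta\rceil$. Choose $u$ and $\bar\sigma$ as in Lemma~\ref{l:level}, with tolerance $\beta$, so that \eqref{eq:Dlow} holds. Let $E=\{\theta\in\Theta:\V(U(\theta),Z)\leq\epsilon\}$, and suppose $\ell=|E|>0$.

For $\theta\in E$, put $H(y)=\E[\ind{U(\theta)\leq y}B]$. By \eqref{eq:cdf}, $\int\|H\|^2\leq\epsilon^2$. Also, $\|H(y)\|\leq\Prob(|U(\theta)|\geq|y|)\leq Ce^{-cy^2}$. For $j\geq1$, H\"older's inequality with exponent $2/(1-\beta)$ gives
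\[
\big\|\E[U(\theta)^jB]\big\|\leq Cj\int\|H(y)\|^{1-\beta}|y|^{j-1}e^{-c\beta y^2}dy\leq\epsilon^{1-\beta}(C\sqrt j)^j .
\]
The map $\theta\mapsto\E[U(\theta)^jB]$ is a polynomial of degree at most $j$, in which $\theta^j$ has coefficient $(-1)^j\E[X^jB]$. This coefficient is the divided difference at any $j+1$ distinct points. Choose them in $E$, with gaps at least $h=\ell/(2j+2)$. The absolute weights of the divided difference then sum to at most $(2/h)^j/j!\leq(C/\ell)^j$. Hence, for $1\leq j<N$,
\[
\frac{\|\psi_0^{(j)}(0)\|\,\omega_N^j}{j!}\leq\epsilon^{1-\beta}\Big(\frac{C\sqrt{N/j}}\ell\Big)^j\leq\epsilon^{1-\beta}\Big(\frac{C_3}\ell\Big)^N ,
\]
where the last step uses $(N/j)^j\leq e^N$ and $\ell\leq2$. The term with $j=0$ vanishes.

If $\ell>2C_3\epsilon^{(1-\beta)/N}$, then Lemma~\ref{l:extra}(b) gives $\|\psi_0\|\leq e^{-cN}+N2^{-N}$ on $[-\omega_N,\omega_N]$. As in \eqref{eq:low}, this implies $D(\omega_N)=\mathcal O(N^{-2})$, which contradicts \eqref{eq:Dlow} for small $\delta$. Therefore \eqref{eq:length} applies with $A=2C_3$ and $\gamma=(1-\beta)/N$. For small $\delta$, $\gamma\geq(1-\eta)\delta/\lambda_f$. Coverage holds because $\E U^2\leq M$. \qed

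\section{Proofs of Propositions~\ref{p:any} and~\ref{p:test}}

\begin{proof}[Proof of Proposition~\ref{p:any}]
Let $f\geq f_0>0$ on a compact interval $I$. The sign of the Chebyshev polynomial of the second kind of degree $k$ has $k$ sign changes on $[-1,1]$, and it is orthogonal there to all polynomials of degree less than $k$ (Akhiezer, 1956, Chapter II). Transfer this sign function affinely to $I$, extend it by zero, and call the result $S$. Put $\phi=f_0S/(2f)$ on $I$ and $\phi=0$ elsewhere. Then $|\phi|\leq1/2$, and $\E[\phi(X)X^j]=0$ for $j<k$.

On $I$, the function $F_\phi$ has $k+1$ linear pieces with slopes $\pm f_0/2$. A piece of length $l$ contributes at least $f_0^2l^3/48$ to $\|F_\phi\|_2^2$. By convexity, $\|F_\phi\|_2^2\geq c/k^2$. Since $\phi$ has compact support, \eqref{eq:e} gives $e(\theta)\leq(C/k)^k$ on $\Theta$. For $k=\lceil\log n/\log\log n\rceil$, this bound is $n^{-1+o(1)}$. By Lemma~\ref{l:reduce}, every $P_\theta$ has $\V^2(X,Z)\geq c/(2k^2)$ for large $n$, and the total variation distance between $P_\theta^n$ and $P_0^n$ tends to zero uniformly. The identity in \eqref{eq:pratt} gives $\liminf L_n\geq2(1-\alpha)$, and $L_n\leq2(1-\alpha)$ always holds.
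\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:test}]
Lemma~\ref{l:sample} gives $n\E\big(\V_{0,n}(X,Z)-\V(X,Z)\big)^2\leq16\,\E|X|$. Both claims follow from Markov's inequality.
\end{proof}

\section*{References}
\begingroup
\small\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\noindent\hspace*{-1.5em}Akhiezer, N. I. (1956). \emph{Theory of Approximation}. Ungar.

Antoine, B. and P. Lavergne (2023). Identification-robust nonparametric inference in a linear IV model. \emph{Journal of Econometrics} 235.

Antoine, B. and P. Lavergne (2026). Pivotal and identification-robust nonparametric inference in linear IV models. arXiv:2606.12185.

Batenkov, D., L. Demanet and H. N. Mhaskar (2019). Stable soft extrapolation of entire functions. \emph{Inverse Problems} 35.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39.

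Cherodian, R. and G. Tchuente (2026). Distributional instruments: identification and estimation with quantile least squares. arXiv:2601.16865.

Diakonikolas, I., D. M. Kane and N. Zarifis (2020). Near-optimal SQ lower bounds for agnostically learning halfspaces and ReLUs under Gaussian marginals. \emph{Advances in Neural Information Processing Systems} 33.

Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. \emph{Econometrica} 65.

Korneichuk, N. (1991). \emph{Exact Constants in Approximation Theory}. Cambridge University Press.

Krein, M. G. (1938). On the best approximation of continuous differentiable functions on the whole real axis. \emph{Doklady Akademii Nauk SSSR} 18.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113.

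Logan, B. F. (1975). The uncertainty principle in reconstructing functions from projections. \emph{Duke Mathematical Journal} 42.

Loh, I. (2019). Nonparametric identification and estimation with independent, discrete instruments. arXiv:1906.05231.

Manski, C. F. (1983). Closest empirical distribution estimation. \emph{Econometrica} 51.

Pratt, J. W. (1961). Length of confidence intervals. \emph{Journal of the American Statistical Association} 56.

Rotnitzky, A., D. R. Cox, M. Bottai and J. Robins (2000). Likelihood-based inference with singular information matrix. \emph{Bernoulli} 6.

Saengkyongam, S., L. Henckel, N. Pfister and J. Peters (2022). Exploiting independent instruments: identification and distribution generalization. \emph{International Conference on Machine Learning}. arXiv:2202.01864.

\emph{Sharp stability for restricted Cram\'er--Wold projections} (2026). Preprint, arXiv:2612.32456.

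Staiger, D. and J. H. Stock (1997). Instrumental variables regression with weak instruments. \emph{Econometrica} 65.

Sz\'ekely, G. J., M. L. Rizzo and N. K. Bakirov (2007). Measuring and testing dependence by correlation of distances. \emph{Annals of Statistics} 35.

Thangavelu, S. (1993). \emph{Lectures on Hermite and Laguerre Expansions}. Princeton University Press.

Tsyawo, E. S. and A.-N. Soale (2021). A distance covariance-based estimator. arXiv:2102.07008, revised version.

Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics} 48.

\endgroup
\end{document}
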